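# On the Subsystem Zero Criterion for Observability of Networked Systems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Zhou's criterion, which decides observability of a well-posed network of linear time invariant (LTI) subsystems from the subsystem zeros and the connection matrix. The proof rests on one observation: if some nonzero free trajectory has zero output, then so does an exponential one. Written with state space zero directions, the criterion needs only well-posedness. Written with transmission zeros, it is incorrect as originally stated, as a two-state example shows. With values at poles read as limits, the transmission zero condition is proved to be always necessary. It is sufficient when there are no hidden modes and the transfer function matrices from internal inputs to external outputs have full column normal rank. If hidden modes are present, one extra test at each of them restores the equivalence. Controllability follows by duality.

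*Key Words:* controllability, networked system, observability, transmission zero.

## I. Introduction

Controllability and observability determine whether the state of a plant can be steered from its inputs and recovered from its outputs. For a plant assembled from many subsystems, the classical tests involve a large lumped model. Tests that work with the subsystems and their connection matrix are therefore preferable.

Zhou [1, Theorem 2] proposed such a test in terms of subsystem transmission zeros. Its derivation forms the lumped model, applies the PBH test, converts the result to a rank condition on a matrix pencil, converts the pencil to a stacked transfer function matrix (TFM), and finally splits the null space of that TFM. A full column normal rank (FCNR) hypothesis enters through [1, Lemma 2]. It was removed in [2], and subsystems without external inputs were treated in [3]. The closest later treatments are [4] and [5]. Both quote the pencil condition of [1] and reduce it with null space bases, and [5] goes on to use the Kronecker canonical form to obtain a test that assumes only well-posedness. Other criteria for heterogeneous networks are due to Fuhrmann and Helmke [6], who use strict system equivalence, and to Trumpf and Trentelman [7].

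In this paper the criterion is read directly from the trajectories of the network. The proof of Theorem 1 is one paragraph, and the only fact it quotes is that an operator on a nonzero finite dimensional complex space has an eigenvector. It needs no lumped model, rank lemma, canonical form or coprime factorization. Away from the subsystem eigenvalues, one substitution turns Theorem 1 into the condition of [1].

At the subsystem eigenvalues, [1, Theorem 2] can fail as printed, so a correction is unavoidable. Theorem 2 gives a TFM criterion that is exact for every well-posed network. Under FCNR and in the absence of hidden modes, it reduces to the statement of [1], with values at poles read as limits.

The ingredients are classical. Extracting an eigenvector from the unobserved motions is the idea behind the Hautus test [8], and treating an interconnection through its trajectories is the viewpoint of Willems [9]. State space zeros and hidden modes go back to Rosenbrock [10], and null functions are standard for rational matrices [11]. Theorem 1 is equivalent in content to the pencil condition of [1]. The contributions here are the direct route to the criterion and its precise form at subsystem eigenvalues.

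Section II describes the model, Section III states the criteria, and Section IV gives examples explaining the assumptions. Section V concludes, and the proofs are collected in the appendix. Numbered statements of [1] refer to its arXiv version.

Throughout, $\mathrm{diag}\{\cdot\}$ forms a block diagonal matrix, $\mathrm{col}\{\cdot\}$ stacks its arguments, and the superscript $T$ denotes transposition. We use $0^0=1$.

## II. System Model and Some Preliminaries

The network $\Sigma$ has $N$ subsystems. For $t=0,1,\dots$, the $i$-th one obeys

$$
\begin{aligned}
x_i(t+1)&=A_{TT}(i)x_i(t)+A_{TS}(i)v_i(t)+B_T(i)d_i(t),\\
z_i(t)&=A_{ST}(i)x_i(t)+A_{SS}(i)v_i(t)+B_S(i)d_i(t),\\
y_i(t)&=C_T(i)x_i(t)+C_S(i)v_i(t)+D_d(i)d_i(t)+D_w(i)w_i(t).
\end{aligned}\tag{1}
$$

Here $x_i$ is the state, $v_i$ and $z_i$ are the internal input and output, $d_i$ and $y_i$ are the external input and output, and $w_i$ is a measurement error. Dropping the index $i$ means stacking the vectors and placing the matrices block diagonally. The subsystems are connected by

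$$
v(t)=\Phi z(t).\tag{2}
$$

All matrices are real and constant, and no pattern is imposed on $\Phi$.

As in [1], $\Sigma$ is assumed to be *well-posed*. This means that $I-\Phi A_{SS}$, or equivalently $I-A_{SS}\Phi$, is invertible, so that $x(t)$ and $d(t)$ determine $v(t)$. The network is *observable* if, with $d=0$ and $w=0$, the identity $y\equiv0$ forces $x(0)=0$. Allowing complex trajectories does not change this property, since their real and imaginary parts are again trajectories.

A *zero direction* at $\lambda\in\mathbb C$ is a pair $(x,v)\neq(0,0)$ such that

$$
\lambda x=A_{TT}x+A_{TS}v,\qquad C_Tx+C_Sv=0.\tag{3}
$$

These equations do not involve $\Phi$, and they split into $N$ independent sets, one for each subsystem.

The TFMs from $v$ to $y$ and from $v$ to $z$ are

$$
\begin{aligned}
G^{[1]}(\lambda)&=C_S+C_T(\lambda I-A_{TT})^{-1}A_{TS},\\
G^{[2]}(\lambda)&=A_{SS}+A_{ST}(\lambda I-A_{TT})^{-1}A_{TS}.
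\end{aligned}
$$

They are block diagonal, with blocks $G_i^{[1]}$ and $G_i^{[2]}$. If $\lambda$ is not an eigenvalue of $A_{TT}$, the first equation of (3) says that $x=(\lambda I-A_{TT})^{-1}A_{TS}v$, and it gives

$$
C_Tx+C_Sv=G^{[1]}(\lambda)v,\qquad A_{ST}x+A_{SS}v=G^{[2]}(\lambda)v.\tag{4}
$$

At a pole, the equation $G(\lambda_0)v_0=0$ has to be read as a limit. A *null function* of a TFM $G$ at $\lambda_0$ is a vector function $v(\lambda)$, analytic near $\lambda_0$, such that $v(\lambda_0)\ne0$ and $G(\lambda)v(\lambda)\to0$ as $\lambda\to\lambda_0$. The following standard fact identifies this notion with the usual *transmission zeros*, which are the roots of the numerators in the Smith–McMillan form.

**Lemma 1.** A TFM with FCNR has a null function at $\lambda_0$ if and only if $\lambda_0$ is one of its finitely many transmission zeros.

## III. Observability and Controllability of the Networked System

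Observability is treated first.

**Theorem 1.** A well-posed network $\Sigma$ is observable if and only if, for every $\lambda\in\mathbb C$ and every zero direction $(x,v)$ at $\lambda$,

$$
\Phi(A_{ST}x+A_{SS}v)\neq v.\tag{5}
$$

The proof is in the appendix. When $\lambda$ is not an eigenvalue of $A_{TT}$, substituting (4) turns the requirement at $\lambda$ into

$$
\Phi G^{[2]}(\lambda)v\ne v\quad\text{whenever}\quad G^{[1]}(\lambda)v=0,\ v\ne0.\tag{6}
$$

This is exactly the condition that [1, Theorem 2] imposes at the transmission zeros of $G^{[1]}$.

To extend (6) to an arbitrary point $\lambda_0$, read both products as limits:

> **Condition (T) at $\lambda_0$.** No null function $v(\lambda)$ of $G^{[1]}$ at $\lambda_0$ satisfies $\Phi G^{[2]}(\lambda)v(\lambda)\to v(\lambda_0)$ as $\lambda\to\lambda_0$.

Condition (T) coincides with (6) wherever neither TFM has a pole.

A TFM does not record every mode of its realization. Call $\lambda$ a *hidden mode* if

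- $[\,\lambda I-A_{TT}\ \ A_{TS}\,]$ does not have full row rank, or
- $\mathrm{col}\{\lambda I-A_{TT},\,C_T,\,\Phi A_{ST}\}$ does not have full column rank.

Every hidden mode is an eigenvalue of some $A_{TT}(i)$. There are none if, for instance, each subsystem is a minimal realization of $\mathrm{col}\{G_i^{[1]},G_i^{[2]}\}$ and $\Phi$ has full column rank.

**Theorem 2.** Let $\Sigma$ be well-posed.

(a) $\Sigma$ is observable if and only if (T) holds at every $\lambda_0\in\mathbb C$ and (5) holds for every zero direction at every hidden mode.

(b) If every $G_i^{[1]}$ has FCNR, then (T) needs to be checked only at the transmission zeros of the $G_i^{[1]}$. If there are also no hidden modes, $\Sigma$ is observable if and only if (T) holds at each of these zeros.

The last sentence is [1, Theorem 2] with its hypotheses supplied. The set $\mathcal Y^{[k]}$ of that paper corresponds to the values of the null functions at the $k$-th transmission zero. Part (a) covers all the remaining well-posed networks.

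The verification procedure of [1] takes the following corrected form.

**Observability test** (for a well-posed network in which every $G_i^{[1]}$ has FCNR).

1. Collect the transmission zeros of all $G_i^{[1]}$ and the eigenvalues of all $A_{TT}(i)$.
2. At each collected $\lambda$, let the columns of $\mathrm{col}\{X_i,Y_i\}$ be a basis of the solutions of the $i$-th set of equations in (3). Put $Z_i=A_{ST}(i)X_i+A_{SS}(i)Y_i$. Blocks with no columns are allowed.
3. The network is observable exactly when $\Phi\,\mathrm{diag}\{Z_i\}-\mathrm{diag}\{Y_i\}$ has full column rank at every collected $\lambda$.

Step 3 is (5) written in a basis. By (4) and Lemma 1, there are no zero directions at any other $\lambda$.

For controllability, let $\bar\Sigma$ be the network obtained by the replacement

$$
(A_{TT},A_{TS},A_{ST},A_{SS},C_T,C_S,\Phi)\ \longmapsto\ (A_{TT}^T,A_{ST}^T,A_{TS}^T,A_{SS}^T,B_T^T,B_S^T,\Phi^T).
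$$

Its TFMs are $\bar G^{[1]}(\lambda)=B_S^T+B_T^T(\lambda I-A_{TT}^T)^{-1}A_{ST}^T$ and $\bar G^{[2]}=(G^{[2]})^T$.

**Corollary 1.** A well-posed network $\Sigma$ is controllable from $d$ if and only if $\bar\Sigma$ satisfies the condition of Theorem 1, or equivalently that of Theorem 2(a). If $\bar G^{[1]}$ has FCNR and $\bar\Sigma$ has no hidden modes, this is equivalent to Condition (T) for $\bar\Sigma$ at the transmission zeros of $\bar G^{[1]}$.

This is the corresponding form of [1, Corollary 1].

## IV. Role of the Assumptions in the Transmission Zero Criterion

Each example below is well-posed and has two subsystems with scalar states. Every entry of $v_1$ equals $z_2$ and every entry of $v_2$ equals $z_1$, so $\Phi$ has the zero-one pattern used in [1]. The superscript $+$ denotes the next time instant.

**Example 1 (hidden modes).** For $i=1,2$, let

$$
x_i^+=d_i,\qquad z_i=x_i,\qquad y_i=x_i+v_i.
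$$

Then $G^{[1]}=I_2$ has FCNR and no transmission zeros, so the condition of [1, Theorem 2] holds vacuously. However, $y_1=y_2=x_1+x_2$, and the initial state $(1,-1)$ gives zero output. Thus that theorem is false as printed. Theorem 2(a) detects the failure at the hidden mode $\lambda=0$.

**Example 2 (poles).** Let

$$
x_1^+=v_1,\quad z_1=x_1,\quad y_1=v_1,\qquad x_2^+=z_2=y_2=x_2+v_2.
$$

There are no hidden modes, and

$$
G^{[1]}=\mathrm{diag}\Big\{1,\frac{\lambda}{\lambda-1}\Big\},\qquad G^{[2]}=\mathrm{diag}\Big\{\frac1\lambda,\frac{\lambda}{\lambda-1}\Big\}.
$$

The only transmission zero of $G^{[1]}$ is $0$, with direction $v_0=\mathrm{col}\{0,1\}$. Since $\Phi G^{[2]}(\lambda)v_0\to0\neq v_0$, a test using only constant vectors is passed. Nevertheless, the initial state $(1,-1)$ gives zero output. Condition (T) detects this through the null function $\mathrm{col}\{\lambda,1\}$.

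**Example 3 (normal rank).** For $i=1,2$, let $v_i=\mathrm{col}\{v_{i1},v_{i2}\}$ and

$$
x_i^+=v_{i1},\qquad z_i=x_i,\qquad y_i=x_i+v_{i2}.
$$

There are no hidden modes, and $G_i^{[1]}=[\,1/\lambda\ \ 1\,]$ has no transmission zeros. Yet the trajectory $x(t)=(-1)^t\,\mathrm{col}\{1,-1\}$ gives zero output. Without FCNR, Condition (T) therefore cannot be restricted to transmission zeros.

## V. Concluding Remarks

A well-posed network is unobservable exactly when its subsystems have exponential motions, not all zero, that produce no external output and are compatible with the connection matrix. The transmission zero criterion expresses this fact through TFMs. With limits taken at poles, it is exact under FCNR and in the absence of hidden modes. The comparison of distributed and lumped estimators in [1, Section IV] is a separate application and has not been considered here.

## Appendix: Proofs of the Results

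**Proof of Theorem 1.** Let $\mathcal S$ be the space of complex sequences $(x(t),v(t))_{t\ge0}$ that satisfy (1) and (2) with $d$, $w$ and $y$ identically zero. By well-posedness, a member of $\mathcal S$ is determined by $x(0)$. Hence $\mathcal S$ is finite dimensional, and $\Sigma$ is observable if and only if $\mathcal S=\{0\}$. The time shift $t\mapsto t+1$ maps $\mathcal S$ into itself. So $\mathcal S\ne\{0\}$ if and only if $\mathcal S$ contains an eigenvector of the shift, that is, a sequence $\lambda^t(x,v)$ with $(x,v)\ne(0,0)$. For such a sequence, the equations at time $t$ are $\lambda^t$ times those at time $0$, which are (3) and $\Phi(A_{ST}x+A_{SS}v)=v$. $\Diamond$

**Proof of Theorem 2.** (a) Suppose $\Sigma$ is observable. By Theorem 1, (5) holds at the hidden modes. Assume that a null function $v(\lambda)$ violates (T) at $\lambda_0$. Put $x(\lambda)=(\lambda I-A_{TT})^{-1}A_{TS}v(\lambda)$, and let $k$ be the order of its pole at $\lambda_0$, with $k=0$ if there is none. Then

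$$
(x_0,v_0)=\lim_{\lambda\to\lambda_0}(\lambda-\lambda_0)^k\,(x(\lambda),v(\lambda))
$$

is nonzero, because $v_0\neq0$ if $k=0$ and $x_0\ne0$ if $k>0$. By (4), the three expressions

$$
(\lambda I-A_{TT})x-A_{TS}v,\qquad C_Tx+C_Sv,\qquad \Phi(A_{ST}x+A_{SS}v)-v,
$$

evaluated at $(x(\lambda),v(\lambda))$, tend to zero. They still do so after multiplication by $(\lambda-\lambda_0)^k$. Thus $(x_0,v_0)$ is a zero direction violating (5), contrary to Theorem 1.

Conversely, suppose $\Sigma$ is unobservable. By Theorem 1, some zero direction $\xi_0=\mathrm{col}\{x_0,v_0\}$ at some $\lambda_0$ violates (5). If $\lambda_0$ is a hidden mode, the second condition in (a) fails. Otherwise, the column rank condition gives $v_0\ne0$. The row rank condition gives a constant matrix $Q$ with $P(\lambda_0)Q=I$, where $P(\lambda)=[\,\lambda I-A_{TT}\ \ {-A_{TS}}\,]$. The function

$$
\mathrm{col}\{x(\lambda),v(\lambda)\}=\xi_0-Q\,[P(\lambda)Q]^{-1}P(\lambda)\,\xi_0
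$$

is analytic near $\lambda_0$, equals $\xi_0$ at $\lambda_0$, and is annihilated by $P(\lambda)$. Hence (4) applies to it for $\lambda\ne\lambda_0$ near $\lambda_0$. Letting $\lambda\to\lambda_0$ gives $G^{[1]}(\lambda)v(\lambda)\to0$ and $\Phi G^{[2]}(\lambda)v(\lambda)\to v_0$, so (T) fails at $\lambda_0$.

(b) A null function of $G^{[1]}$ at $\lambda_0$ has a block that is nonzero at $\lambda_0$, and this block is a null function of some $G_i^{[1]}$. By Lemma 1, (T) is therefore vacuous unless $\lambda_0$ is a transmission zero of some $G_i^{[1]}$. Now apply (a). $\Diamond$

**Proof of Lemma 1.** The Smith–McMillan form [10] of a TFM with FCNR is

$$
G=U\,\mathrm{col}\{\mathrm{diag}\{\varepsilon_j/\psi_j\},0\}\,V,
$$

where $U$ and $V$ are unimodular polynomial matrices and $\varepsilon_j,\psi_j$ are nonzero coprime polynomials. Since $U$ and $V$ have polynomial inverses, it suffices to treat the diagonal factor. If $\varepsilon_j(\lambda_0)=0$, the $j$-th unit vector is a null function. If no $\varepsilon_j$ vanishes at $\lambda_0$, then $\varepsilon_jv_j/\psi_j\to0$ forces $v_j(\lambda_0)=0$ for every $j$, so there is no null function. $\Diamond$

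**Proof of Corollary 1.** Put $\Psi=(I-\Phi A_{SS})^{-1}\Phi=\Phi(I-A_{SS}\Phi)^{-1}$. Eliminating $v$ shows that the state, input and output matrices of $\Sigma$ are

$$
A=A_{TT}+A_{TS}\Psi A_{ST},\qquad B=B_T+A_{TS}\Psi B_S,\qquad C=C_T+C_S\Psi A_{ST}.
$$

The network $\bar\Sigma$ is well-posed and has $\Psi^T$ in place of $\Psi$. Its state and output matrices are therefore $A^T$ and $B^T$. Since $(A,B)$ is controllable if and only if $(A^T,B^T)$ is observable, the claims follow from Theorems 1 and 2 applied to $\bar\Sigma$. $\Diamond$
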